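\documentclass[11pt, oneside]{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The limits of capacity diffusion\\ through convolutional layers with independent gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donier showed that for fully decoupling activations, capacity moves backwards through a network by a Markov rule, and diffuses over a distance $\sqrt L$ in $L$ convolutional layers. We ask how much of this survives at intermediate values $0<\nu<1$ of his decoupling parameter. We consider convolutions of size 3 with $C$ channels and i.i.d.\ gates, and we measure capacity in whitened coordinates, where it is the normalized mean squared gradient. Suppose that the weights within each layer have comparable magnitudes but are otherwise arbitrary. On one-dimensional inputs, capacity then has variance $O(L)$ and is asymptotically Gaussian, for all $\nu$ and $C$. On two-dimensional inputs the same holds if $C=1$ or $C<(1-\nu)/(9\nu)$. Our main result shows that the last condition cannot be improved by more than a constant factor. For any multiple $C$ of 16 above a constant times $(1-\nu)/\nu$, and at every depth, we construct such a network in which each pixel receives a share $O(L^{-2})$ of the capacity. The correlation between its gradients under two independent gate patterns stays bounded away from zero, whereas it decays exponentially in the diffusive cases.
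\end{abstract}

\section{Introduction}

Capacity analysis describes how a model shares its degrees of freedom between its inputs \cite{donier1}. Donier \cite{donier2} extended it to non-linear layers by writing an activation as $f(z)=\eta_z z$ and absorbing the multipliers $\eta$, which we call \emph{gates}, into an augmented input space. He ranked activations by a decoupling parameter $\nu$, equal to $1$ for linear layers, $1/2$ for ReLU and $0$ for pseudo-random activations. At $\nu=0$ he obtained a Markov rule: a layer with weights $P$ transports capacity by the stochastic matrix $P\circ P$. This leads to a Gaussian effective receptive field of radius $\sqrt L$ in any dimension, and to an account of the shattering problem \cite{balduzzi}. The range of validity of this picture was left open.

For $\nu>0$, different paths through the network interfere, and the Markov rule is no longer exact. One may still hope that interference is forgotten after a bounded number of layers, so that capacity diffuses on large scales. We examine this hope for convolutions of size 3 with i.i.d.\ gates, with capacity as defined in Section \ref{sec:problem}. Writing $\gamma=(1-\nu)/\nu$, we find two regimes:

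\begin{enumerate}[(i)]
\item On one-dimensional inputs, and on two-dimensional inputs with $C=1$ or $C<\gamma/9$ channels, interference is forgotten at an exponential rate, uniformly over all weights. If the weights of each layer have comparable magnitudes, capacity diffuses (Theorem \ref{thm:diffusion}).
\item On two-dimensional inputs, $O(1+\gamma)$ channels suffice to keep interference alive at every depth, even with weights of nearly equal magnitudes. Capacity then covers a fixed fraction of the whole theoretical receptive field (Theorem \ref{thm:example}).
\end{enumerate}

The closest work on receptive fields is by Luo et al.\ \cite{luo}. They obtain the $\sqrt L$ law for a repeated positive kernel in a linear network, and on average over independent centred weights, also with ReLU gates or dropout. They leave fixed weights of both signs to future work. Balduzzi et al.\ \cite{balduzzi} derive exponential shattering for random weights. They avoid it with skip connections or with pairs of exactly complementary gates, neither of which is available in our setting. To our knowledge, both (i) and (ii) are new.

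Result (ii) may be unexpected, because local averaging usually defeats persistent noise only in dimension three or more. This is the case for the second moment of directed polymers \cite{comets} and for critical Gaussian broadcast on grids \cite{jiradilok}. Benjamini, Pemantle and Peres \cite{bpp} overcame the same obstacle in two space dimensions with hierarchical random paths that spread faster than a random walk. We borrow that idea, but their paths use a memory that grows with their length, while we have a fixed number of channels. We therefore use channels that already hold data as scratch space, in the spirit of catalytic computation \cite{buhrman}. Letting each level of a hierarchy protect the next is familiar from reliable cellular automata \cite{gacs}.

Section \ref{sec:setting} sets up the problem and extends the Markov rule to $\nu>0$. Section \ref{sec:diffusion} proves (i), and Section \ref{sec:example} gives the construction for (ii), whose estimates are proved in the appendices. Section \ref{sec:applications} returns to receptive fields and shattering.

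\section{Capacity allocation of partially decoupled layers}\label{sec:setting}

\subsection{The problem}\label{sec:problem}

Neurons are indexed by a pixel $x\in\mathbb Z^d$ and a channel $c\in\{1,\dots,C\}$. We number the layers from the output. Their weight matrices $P_1,\dots,P_L$ are real convolutions with window $\{-1,0,1\}^d$ and, as in \cite{donier2}, columns of unit norm. The output is the pre-activation of the top neuron $(0,1)$, whose basis vector we denote by $e$. On input $Y$ it equals $\langle g,Y\rangle$, where
\begin{equation}
g=P_L\Lambda_{L-1}P_{L-1}\cdots\Lambda_1P_1e
\end{equation}
and the diagonal matrices $\Lambda_t$ contain the gates. For locally constant gates, $g$ is the input gradient.

\emph{Throughout, the gates are i.i.d.\ and independent of the input}, with $\nu=(\E\eta)^2/\E\eta^2\in(0,1)$. This makes the block form of the augmented covariance in \cite[Section 2.3]{donier2} exact. It holds for dropout with keep probability $\nu$ in a linear network. It also holds, with $\nu=1/2$, if an independent fair coin decides whether each neuron computes $\max(z,0)$ or $\min(z,0)$. For an ordinary ReLU network it is a modelling hypothesis.

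We study the \emph{spatial capacity} and the \emph{gradient correlation},
\begin{equation}
\kappa(x)=\frac{\sum_c\E\, g(x,c)^2}{\E\|g\|^2},\qquad
\rho=\frac{\|\E g\|^2}{\E\|g\|^2}=\frac{\E\langle g,g'\rangle}{\E\|g\|^2},
\end{equation}
where $g'$ uses the same weights and an independent set of gates. To relate $\kappa$ to \cite{donier2}, take white inputs and write the output as $w^T\tilde Y$, with one augmented input per path. The covariance $\tilde\Sigma$ of $\tilde Y$ has one diagonal block per input neuron. After whitening $\tilde Y$, the capacity vector of a trained scalar read-out is proportional to $\tilde\Sigma^{1/2}w$, and the share of its squared norm at pixel $x$ is $\kappa(x)$.\footnote{Whitening changes nothing in the two cases $\nu\in\{0,1\}$ solved in \cite{donier2}. In between, it is a choice. With $m$ neurons per layer, each block of $\tilde\Sigma$ is proportional to a tensor power of $(1-\nu)I+\nu\mathbf{11}^T$. Using $\tilde\Sigma w$ instead thus replaces $1-\nu$ by $(1-\nu)^2/(1+(m-1)\nu^2)$, which depends on neurons outside the receptive field.}

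Neither quantity changes if a layer or the gates are multiplied by a non-zero scalar. We therefore normalize the gates to have mean $1$ and variance $\gamma=(1-\nu)/\nu$.

Diffusion needs some mixing between channels even at $\nu=0$, since two disconnected channels could drift in opposite directions. We call a layer \emph{$\beta$-balanced} if the absolute values of its $3^dC^2$ weights are within a factor $\beta$ of each other. Their signs are unrestricted.

\subsection{Rewriting the problem as a jump process}

Let $Q_{st}=P_t\cdots P_{s+1}$ and $D_{st}=Q_{st}\circ Q_{st}$. Applying $\E[\Lambda vv^T\Lambda]=vv^T+\gamma\diag(v\circ v)$ at each layer gives
\begin{equation}\label{eq:renewal}
\E[g\circ g]=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=L}\gamma^{k-1}D_{t_{k-1}t_k}\cdots D_{t_0t_1}\,e .
\end{equation}
This is the usual second moment expansion of polymer theory \cite{comets}. The term $k=L$ dominates as $\nu\to0$ and is the Markov rule. The term $k=1$ is the linear network.

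To read Eq.~(\ref{eq:renewal}) as a Markov chain, define positive numbers by $h_L(c)=1$ and
\[
h_s(c)=\gamma\sum_{t>s}\sum_{x,c'}D_{st}\big((x,c'),(0,c)\big)\,h_t(c').
\]
View $h_t$ as a diagonal matrix, and set $\hat P_t=h_t^{1/2}P_th_{t-1}^{-1/2}$ and $\hat Q_{st}=\hat P_t\cdots\hat P_{s+1}$. Let a particle at depth $s$ in channel $c$ jump to depth $t$ and channel $c'$, with displacement $x$, with probability $\gamma\hat Q_{st}((x,c'),(0,c))^2$. Start it from neuron $(0,1)$ at depth $0$. The factors $h$ telescope, so its position $X$ at depth $L$ has law $\kappa$, and $\rho$ is the probability that it gets there in one jump.

Write $\hat Q_{st}(\theta)$ for the $C\times C$ Fourier symbol, with $\theta\in[-\pi,\pi]^d$, and $\int$ for the normalized integral over $\theta$. Since the jump probabilities sum to one, Parseval's identity gives
\begin{equation}\label{eq:budget}
\sum_{t>s}\int\|\hat Q_{st}(\theta)\|_F^2=C/\gamma\qquad\text{for all }s<L.
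\end{equation}
Matrix norms without a subscript are operator norms. Constants denoted by $K$ may change from line to line.

\section{Networks in which capacity diffuses}\label{sec:diffusion}

\begin{theorem}\label{thm:diffusion}
In the setting of Section \ref{sec:problem}, assume one of the following:
\[
\text{(a) } d=1;\qquad \text{(b) } d=2\text{ and }C=1;\qquad \text{(c) } 3^dC<\gamma .
\]
Then $\rho\le Ke^{-L/K}$ for all weights, with $K=K(d,C,\nu)$.

If moreover $C=1$ or all layers are $\beta$-balanced, then $X\sim\kappa$ satisfies $\E|X-\E X|^2\le KL$ with $K=K(d,C,\nu,\beta)$. It is also asymptotically Gaussian (possibly degenerate): for each $\zeta\in\mathbb R^d$, uniformly in the weights,
\[
\E\, e^{\ii\zeta\cdot(X-\E X)/\sqrt L}-e^{-\zeta^T\Cov(X)\zeta/2L}\longrightarrow0\qquad(L\to\infty).
\]
\end{theorem}

\subsection{Jumps are short}

\begin{lemma}\label{lem:short}
Under (a), (b) or (c), $\|\hat Q_{st}(\theta)\|\le Ke^{-(t-s)/K}$ for all $s<t$ and $\theta$, with $K=K(d,C,\nu)$.
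\end{lemma}

\begin{proof}
By Cauchy--Schwarz on the Fourier coefficients,
\begin{equation}\label{eq:sup}
\sup_\theta\|\hat Q_{s,s+n}(\theta)\|^2\le(2n+1)^d\int\|\hat Q_{s,s+n}\|_F^2 .
\end{equation}
In particular $\|\hat P_t(\theta)\|^2\le3^dC/\gamma$, which settles (c). In the other cases, by submultiplicativity, it suffices to find $n_0$ such that for all $\theta$ and $s\le L-n_0$, some $n\le n_0$ has $w_n:=\|\hat Q_{s,s+n}(\theta)\|^2\le1/4$. Suppose then that $w_n>1/4$ for all $n\le n_0$. We bound $n_0$.

In case (a), Eqs.~(\ref{eq:budget}) and (\ref{eq:sup}) give $\sum_{n=1}^{n_0}(2n+1)^{-1}\le4C/\gamma$.

In case (b) the symbols are scalar. The function $\phi\mapsto\hat P_t(\theta+\phi)\hat P_t(\theta-\phi)$ is even and has bounded second derivatives, so it is within $K_1|\phi|^2$ of $\hat P_t(\theta)^2$, for some $K_1(\nu)\ge1$. Also $|\hat P_{s+m}(\theta)|^2=w_m/w_{m-1}\ge1/(4w_{m-1})$, where $w_0=1$. With $\bar w_n=w_0+\dots+w_{n-1}$, it follows that on the disc $|\phi|^2\le1/(8K_1\bar w_n)$,
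\[
|\hat Q_{s,s+n}(\theta+\phi)\,\hat Q_{s,s+n}(\theta-\phi)|\ge w_n\prod_{m=1}^n\big(1-4K_1w_{m-1}|\phi|^2\big)\ge w_n/2 .
\]
Hence $\int|\hat Q_{s,s+n}|^2\ge w_n/(K\bar w_n)\ge K^{-1}\log(\bar w_{n+1}/\bar w_n)$. Summing over $n$ and using Eq.~(\ref{eq:budget}) gives $\log(n_0/4)\le K/\gamma$.
\end{proof}

\subsection{Limiting behaviour}

\begin{proof}[Proof of Theorem \ref{thm:diffusion}]
By Lemma \ref{lem:short}, jump lengths have uniform exponential tails. This gives the bound on $\rho$. By a union bound over the depth of departure, the overshoot of any given depth also has uniform exponential tails.

From any state, some jump length $n\le K$ has probability at least $1/K$. Since the $\hat P_t$ are bounded operators, the probability of a jump of length one is therefore bounded below. Given such a jump to depth $t$, balance implies that the new channel is $c'$ with probability at least $\beta^{-2}h_t(c')/\sum_{c''}h_t(c'')$, whatever the old channel. If $C=1$ this needs no hypothesis.

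Consider two particles at depths at most $t$. For a large constant $n_1$, each visits a depth in $[t,t+n_1)$ with probability at least $1/2$, and may then continue by unit jumps. So they can be coupled to reach depth $t+n_1$ in the same channel with probability at least $1/K$, provided $t+n_1\le L$. If this succeeds we give them identical jumps from then on. Otherwise we stop each on reaching a depth at least $t+n_1$, and try again from the larger of the two depths. The number of trials has a geometric tail, and the depth consumed by each has an exponential tail. Thus the particles couple or reach depth $L$ by depth $t+n$, except with probability $Ke^{-n/K}$.

Let $X_t\in[-1,1]^d$ be the displacement of the jump that crosses layer $t$, divided by its length, so that $X=\sum_tX_t$. Run two independent particles until they have crossed layer $t$, and then couple them. This shows that
\[
|\Cov(F,H)|\le Ke^{-n/K}
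\]
whenever $|F|,|H|\le1$, $F$ depends on $(X_s)_{s\le t}$ and $H$ depends on $(X_s)_{s>t+n}$. Any sum of $n$ distinct $X_t$'s therefore has variance at most $Kn$.

For the Gaussian limit, cut the layers into blocks of length $\lceil L^{1/3}\rceil$ separated by gaps of length $\lceil L^{1/6}\rceil$. The gaps have total variance $o(L)$. The characteristic function of the sum of the blocks factorizes up to $o(1)$, and their covariances add up to $\Cov(X)+o(L)$. Each block sum is $o(\sqrt L)$, so Lindeberg's theorem applies.
\end{proof}

\section{Networks in which capacity fills the receptive field}\label{sec:example}

\begin{theorem}\label{thm:example}
For every $\beta>1$ there is a constant $K_\beta$ with the following property. In the setting of Section \ref{sec:problem}, let $d=2$ and $0<\nu<1$, and let $C\ge K_\beta\gamma$ be a multiple of $16$. For every $L\ge2$ there are $\beta$-balanced layers $P_1,\dots,P_L$ such that
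\[
\max_x\kappa(x)\le\frac{K_\beta}{\nu L^2}\qquad\text{and}\qquad\rho\ge\frac{\nu}{K_\beta}.
\]
\end{theorem}

The order $L^{-2}$ is optimal, since $\kappa$ is supported on $(2L+1)^2$ pixels. The condition $C\ge K_\beta\gamma$ is optimal up to the constant, by Theorem \ref{thm:diffusion}(c).

\subsection{A problem about two complex channels}

From now on $d=2$. A \emph{circuit} $W$ of length $|W|=n$ is a sequence of $n$ layers, each a complex $2\times2$ matrix of trigonometric polynomials of degree at most one in each of $\theta_1,\theta_2$. We concatenate circuits like matrix products, the rightmost acting first. We write $W(\theta)$ for the product of all layers, $W_{st}(\theta)$ for the product of layers $s+1,\dots,t$, and $\|W_{st}\|_2^2=\int\|W_{st}(\theta)\|^2$. In view of Eq.~(\ref{eq:renewal}), define
\begin{equation}
\mathcal E(W)=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=n}\varepsilon^{k-1}\prod_{l=1}^k\|W_{t_{l-1}t_l}\|_2^2 .
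\end{equation}

\begin{proposition}\label{prop:circuit}
There are absolute constants $\varepsilon,K>0$ such that for every $L\ge1$, some circuit $W$ of length $L$ satisfies $W(0)e_1=e_1$ and $\mathcal E(W)\le K/L^2$.
\end{proposition}

\subsection{The construction}\label{sec:construction}

We first describe the idea informally. We build low-pass circuits $S_j$ that contain about $M^j$ layers but average over $\lambda^{2j}$ pixels, with $\lambda^2>M$. They smooth faster than diffusion, so they dilute the noise of the gates faster than it accumulates. This speed is obtained from layers that nearly cancel at low frequencies. Such layers amplify high-frequency noise, and with one channel this cost is fatal, as case (b) of Lemma \ref{lem:short} shows. With two channels, we can first divert part of the high frequencies into the other channel. That channel holds data too, so we do not erase it: we scale it down and later restore it. The diversion takes many layers, which are protected by lower levels of the same construction.

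Fix a large integer $M$, and then a small $\mu\in(0,1]$. Set
\[
B=M+1,\qquad\lambda=\sqrt{M+2},\qquad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&-\ii\\ \ii&0\end{pmatrix}.
\]

\paragraph{Protected repetition} For a layer $b$ with $\|b(\theta)\|\le1$ for all $\theta$, let
\[
U_0[b]=b,\qquad U_{j+1}[b]=S_j\,U_j[b]^B\,S_j .
\]

\paragraph{Cleaning} For $0<\delta<1$, let $V_j^\delta=U_j[b]$ with
\begin{equation}\label{eq:b}
b(\theta)=e^{\ii\theta_1\sigma_1}e^{\ii\theta_2\sigma_2}\diag\big(1,\delta^{1/B^j}\big).
\end{equation}
Unless stated otherwise $\delta=B^{-1/5}$, and we then write $V_j$.

\paragraph{Cancellation} Let $J=J(j)\ge0$ be the largest integer with $B^J\le\max(1,\mu\lambda^j)$. For $k\in\{1,2\}$, let
\begin{equation}
G_j=V_{J-1}\cdots V_0\;p\;V_0\cdots V_{J-1},\qquad p(\theta)=\diag\big(1+2\lambda^j\sin\theta_k,\ \delta^{-2J}\big).
\end{equation}
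This circuit has eight variants: we choose $k$, we may exchange the two channels in all its layers, and we may replace $\theta$ by $-\theta$ in all its layers. We list them so that the two mirror images of each pair are consecutive.

\paragraph{Smoothing} $S_0$ consists of four copies of the layer $\cos^2(\theta_1/2)\cos^2(\theta_2/2)\,I$. To form $S_{j+1}$, take $M$ copies of $S_j$ and insert the eight variants of $G_j$, in order, in eight distinct gaps between them.

\medskip
Since $J\le j$, these definitions are not circular. For large $M$ the lengths satisfy
\begin{equation}\label{eq:lengths}
|S_j|\le5M^j,\qquad B^j\le|U_j[b]|\le11B^j,\qquad|G_j|\le2\lambda^j .
\end{equation}
Indeed, by induction, $|U_j|/B^j\le1+\frac{10}B\sum_m(M/B)^m=11$, then $|G_j|\le1+22B^J/M$, and then $|S_{j+1}|/M^{j+1}\le4+16/(M-\lambda)$.

Appendix \ref{sec:symbols} estimates the symbols of these circuits. Appendix \ref{sec:noise} estimates their noise, and proves Proposition \ref{prop:circuit} with a product of cleaning circuits.

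\subsection{From circuits to balanced networks}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Write $C=4n$, and index the channels by $(c,l)\in\{1,\dots,4\}\times\{1,\dots,n\}$. As $4$ divides $n$, there are $s,s'\in\{\pm1\}^n$ such that $\mathbf 1,s,s'$ are orthogonal. Fix $H>2$ with $(H+1)/(H-2)\le\beta$.

Identifying $\mathbb C^2$ with $\mathbb R^4$ turns a non-zero circuit layer $p$ into a real convolution $p^{\mathbb R}$, whose columns $p^{\mathbb R}e_c$ have norm at most $\|p\|_2$. Define a network layer with weights
\[
P(x)_{(c',l'),(c,l)}=\frac1n\Big[p^{\mathbb R}(x)_{c'c}+z_c\,s_{l'}s'_l\Big],\qquad
z_c=\Big(H^2\|p\|_2^2-\tfrac1{36}\|p^{\mathbb R}e_c\|^2\Big)^{1/2},
\]
for $x\in\{-1,0,1\}^2$. The bracket has absolute value between $(H-2)\|p\|_2$ and $(H+1)\|p\|_2$, so $P$ is $\beta$-balanced. Every column has squared norm $36H^2\|p\|_2^2/n$. A scalar factor thus normalizes the columns, and we can ignore it.

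Apply this to every layer of a circuit $W$. By orthogonality, the terms containing $z_c$ vanish from any product of two or more consecutive layers, which therefore equals $W_{st}^{\mathbb R}\otimes\frac1n\mathbf{11}^T$. So for all $s<t$, every column of $Q_{st}$ has squared norm at most $36H^2\|W_{st}\|_2^2/n$. Assume that $C\ge144H^2\gamma/\varepsilon$, and let $\mathcal A$ be the product of these layers with gates in between. By Eq.~(\ref{eq:renewal}), which holds for any starting neuron, each column of $\mathcal A$ has mean squared norm at most $36H^2\mathcal E(W)/n$.

Our network is made of two circuits from Proposition \ref{prop:circuit}, of lengths $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. Thus $g=\mathcal A_2\Lambda\mathcal A_1e$, with independent factors. By translation invariance, the $C$ rows of $\mathcal A_2$ at a pixel have the same total mean squared norm as its $C$ columns at a pixel. Cauchy--Schwarz and $\E\eta^2=1/\nu$ then give, for every pixel $x$,
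\[
\sum_{c,l}\E\,g(x,(c,l))^2\le C\,\frac{K_\beta}{nL^2}\cdot\frac{K_\beta}{\nu nL^2}\le\frac{K_\beta'}{\nu nL^4}.
\]
On the other hand, the concatenated circuit $W$ satisfies $W(0)e_1=e_1$. The entries of $W^{\mathbb R}e_1$ in the first channel therefore sum to one, over at most $(2L+1)^2$ pixels. Hence
\[
\E\|g\|^2\ge\|\E g\|^2=\frac1n\|W^{\mathbb R}e_1\|^2\ge\frac1{n(2L+1)^2}.
\]
Dividing the first display by the second bounds $\kappa(x)$. Summing the first display over $x$ bounds $\E\|g\|^2$ from above, and so $\rho$ from below.
\end{proof}

\section{Applications to deep convolutional networks}\label{sec:applications}

\subsection{The area of the effective receptive field}

For balanced weights the Markov rule predicts a variance $O(L)$, by the proof of Theorem \ref{thm:diffusion} with unit jumps only. In two dimensions, half of the capacity should then lie on $O(L)$ pixels. In Theorem \ref{thm:example} this takes at least $\nu L^2/(2K_\beta)$ pixels. Yet for $\beta$ close to $1$, every matrix $P_t\circ P_t$ is close to the uniform $3\times3$ kernel. With a bounded number of channels, an arbitrarily small $\nu>0$ can thus change the radius from $\sqrt L$ to $L$.

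This spread is also present in individual gradients. Fix $\beta$, $\nu$ and $C$. In our network the sum of the entries of $g$ has mean $1$, and its second moment is at most $C(2L+1)^2\,\E\|g\|^2=O(1)$. By the Paley--Zygmund and Markov inequalities, with probability bounded below we have both $\|g\|_1\ge1/2$ and $\|g\|=O(1/L)$. The effective support size $\|g\|_1^2/\|g\|^2$ is then of order $L^2$.

\subsection{Shattering without skip connections}

Under independent gates, the exponential decay of $\rho$ is a form of the gradient shattering studied in \cite{balduzzi}. By Theorem \ref{thm:diffusion}(a), no choice of weights prevents it in a one-dimensional network of fixed width. By Theorem \ref{thm:example}, some choice prevents it in two dimensions, at a width that does not depend on the depth.

In \cite[Section 4.2]{donier2}, shattering is associated with all paths having small weight under $P\circ P$, an idea developed in \cite{donier3}. In our network with $\beta\le2$, every path has weight at most $(4/(9C))^L$, although $\rho$ is bounded below. For $\nu>0$, small path weights therefore do not imply that gradients shatter in this sense.

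\section{Conclusion}

We have studied capacity propagation at intermediate decoupling, for size 3 convolutions with i.i.d.\ gates and balanced weights. Diffusion extends to every $0<\nu<1$ in one dimension, and for a single channel in two dimensions. For many channels in two dimensions, it is guaranteed only up to $\nu$ of order $1/C$. Beyond that point, capacity can spread over a fixed fraction of the theoretical receptive field.

Our example has hand-built, layer-dependent weights and very large constants, and we do not claim that training produces anything like it. We have not determined the smallest width at which diffusion can fail in two dimensions: for $\nu$ near $1$, it lies between $2$ and $16$. Gates that depend on the input, as in an ordinary ReLU network, are not covered.

\appendix

\section{Symbols of the circuits}\label{sec:symbols}

In both appendices $\theta\in[-\pi,\pi]^2$, and at level $j$ we write $r=\lambda^j|\theta|$. Every condition that we impose on $M$ is an absolute inequality that holds for all large $M$. Our bounds on $G_j$ are unchanged by exchanging the channels or reflecting $\theta$, so they apply to all eight variants.

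\begin{lemma}\label{lem:symbols}
Let $u(r)=r^2/(1+r)$. If $M$ is large and then $\mu$ is small, then for all $j$ and $\theta$,
\[
\|S_j(\theta)\|\le e^{-u(r)},\qquad\|S_j(\theta)-I\|\le3(r^2+r^3),\qquad\|G_j(\theta)-I\|\le3r .
\]
In particular, $\|S_j(\theta)-I\|\le6r^2$.
\end{lemma}

\begin{proof}
The bounds on $S_0$ follow from $1-t^2/4\le\cos^2(t/2)\le e^{-t^2/4}$ for $|t|\le\pi$. Assume the bounds on $S_0,\dots,S_j$. In this proof, constants may depend on $M$ but not on $\mu$ or $j$.

\emph{The circuit $G_j$.} For $m<J$, the symbol $V_m$ is a contraction and $V_m(0)=\Delta:=\diag(1,\delta)$. By Eq.~(\ref{eq:lengths}) and Bernstein's inequality for trigonometric polynomials, its first and second derivatives are $O(B^m)$ and $O(B^{2m})$. Set
\[
E=V_0\cdots V_{J-1},\quad E'=V_{J-1}\cdots V_0,\quad F=\Delta^{-J}E,\quad F'=E'\Delta^{-J}.
\]
With $\Pi=\diag(1,0)$ and $\xi_k=\lambda^j\sin\theta_k$, we have
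\begin{equation}\label{eq:G}
G_j=F'(I+2\xi_k\Pi)F=F'F+2\xi_kE'\Pi E .
\end{equation}
If $J=0$ then $F=F'=I$. Otherwise $y:=B^J|\theta|\le\mu r$, and
\[
F-I=\sum_{m<J}\Delta^{m-J}(V_m-\Delta)V_{m+1}\cdots V_{J-1}.
\]
The $m$-th term has norm at most $KB^{(J-m)/5}\min(1,B^{m-J}y)$, so $\|F-I\|\le K\min(y,y^{1/4})$. As a function of $B^J\theta$ on the unit disc, the same term has $C^2$ norm $O(B^{-4(J-m)/5})$, so $F$ is bounded in $C^2$ there. Both statements also hold for $F'$. In all cases we obtain
\begin{equation}\label{eq:FF}
\|F'F-I\|\le K\min(\mu r,\sqrt r).
\end{equation}
For small $\mu$, Eq.~(\ref{eq:G}) now gives $\|G_j-I\|\le3r$.

For $r\le1$, Taylor's formula gives $G_j=I+2\xi_k\Pi+\ell(\theta)+O(\mu r^2)$, with $\ell$ linear and $\ell(\theta)=O(\mu r)$. The linear terms cancel between mirror images:
\[
G_j(-\theta)G_j(\theta)=I-4\xi_k^2\Pi+O(\mu r^2).
\]
The ordered product $\Gamma$ of the eight variants is thus $(1-4\xi_1^2)(1-4\xi_2^2)I+O(\mu r^2)$. For $r\le1/10$ we have $0.99r^2\le\xi_1^2+\xi_2^2\le r^2$, and so, for small $\mu$,
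\[
\|\Gamma\|\le1-3r^2,\qquad\|\Gamma-I\|\le5r^2 .
\]

\emph{The circuit $S_{j+1}$.} If $r\ge2/\lambda$, then $Mu(r)\ge2Mr/(\lambda+2)\ge(\lambda+24)r$. Hence $\|S_{j+1}\|\le e^{-Mu(r)+24r}\le e^{-u(\lambda r)}$, and the second bound is trivial.

If $r\le2/\lambda\le1/10$, the commutator of $S_j$ with a variant of $G_j$ has norm at most $36r^3$. After at most $8M$ transpositions we find $\|S_{j+1}-S_j^M\Gamma\|\le K_0Mr^3$, where $K_0$ is an \emph{absolute} constant. For large $M$ it follows that
\[
\|S_{j+1}-I\|\le(3M+5)r^2+(3+K_0)Mr^3\le3(\lambda^2r^2+\lambda^3r^3),
\]
\[
\|S_{j+1}\|\le e^{-\lambda^2u(r)}+K_0Mr^3\le e^{-u(\lambda r)}.
\]
The last step uses $\lambda^2u(r)\le4$ and $\lambda^2u(r)-u(\lambda r)\ge\lambda^3r^3/4$.
\end{proof}

The parameters $M$ and $\mu$ are now fixed, and constants may depend on them.

\begin{lemma}\label{lem:clean}
For each $\delta\in(0,1)$ there is $A$ such that $\|V_j^\delta(\theta)\|^2\le2\delta$ whenever $B^j|\theta|\ge A$.
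\end{lemma}

\begin{proof}
Taking $A$ large forces $j$ to be large. If $r$ exceeds a suitable constant $K(\delta)$, the factor $S_{j-1}$ of $V_j^\delta$ already gives the bound. So assume $r\le K(\delta)$, and let $\tau=B^{-j}\log(1/\delta)$.

The circuit consists of $B^j$ copies of the layer $b$ of Eq.~(\ref{eq:b}), and $2B^{j-1-m}$ copies of $S_m$ for each $m<j$. Follow a vector $v\in\mathbb C^2$ through these factors; we may assume that it never vanishes. Put
\[
\Phi=\bar v_1v_2/\|v\|^2,\qquad\Psi=|v_2|^2/\|v\|^2 .
\]
A first-order expansion shows that $b$ changes $\Phi$ by $\ii(\theta_1+\ii\theta_2)(1-2\Psi)+O(|\theta|^2+\tau)$. By Lemma \ref{lem:symbols}, $S_m$ changes it by $O(\lambda^{2m}|\theta|^2)$. Since $B<\lambda^2$, the error terms add up to $O(r^2+\log(1/\delta))=O(1)$. As $\Phi$ is bounded, the average of $\Psi$ at the inputs of the copies of $b$ is $1/2+O(1/A)$.

Each copy of $b$ multiplies $\|v\|^2$ by $1-(1-e^{-2\tau})\Psi$, and the $S_m$ are contractions. The total factor is at most $\exp[-(1-e^{-2\tau})B^j(1/2-O(1/A))]$, which tends to $\delta$ as $A\to\infty$.
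\end{proof}

Fix $A\ge5$ that works for both $\delta=B^{-1/5}$ and $\delta=B^{-2}$. Define
\[
\psi_j(\theta)=\min\Big(1,\frac{A}{B^{j-1}|\theta|}\Big),\qquad\chi=\lambda/B<1 .
\]
Then $\psi_0=1$. If $B^j|\theta|<A$ then $\psi_j=\psi_{j+1}=1$, and otherwise $\psi_j/B\le\psi_{j+1}=A\chi^j/r$. Since $2B^{-1/5}\le B^{-1/6}$, Lemma \ref{lem:clean} gives by induction
\begin{equation}\label{eq:prodV}
\prod_{m<j}\|V_m(\theta)\|^2\le\psi_j^{1/6}.
\end{equation}
The definition of $J$ gives $\psi_J\le K/(1+r)$. Combining Eqs.~(\ref{eq:G}), (\ref{eq:FF}) and (\ref{eq:prodV}), we obtain
\begin{equation}\label{eq:Ggrowth}
\|G_j(\theta)\|^2\le K(1+r)^{5/3}.
\end{equation}

\section{Noise of the circuits}\label{sec:noise}

For a circuit $W$ of length $n$, with $W_{nn}=I$, define the \emph{noise kernel}
\[
N_W(\theta',\theta)=\sum_{k\ge1}\varepsilon^k\sum_{0<t_1<\dots<t_k\le n}\|W_{t_kn}(\theta')\|^2\Big(\prod_{l<k}\|W_{t_lt_{l+1}}\|_2^2\Big)\|W_{0t_1}(\theta)\|^2 .
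\]
We regard $N_W$ as an integral operator and $\|W\|^2$ as multiplication by $\|W(\theta)\|^2$, and we set $T_W=\|W\|^2+N_W$. Then $\mathcal E(W)\le\int T_W1$. Sorting the times $t_l$ between two concatenated circuits, and using submultiplicativity, gives the pointwise bound
\begin{equation}\label{eq:compose}
N_{W'W}\le N_{W'}\|W\|^2+\|W'\|^2N_W+N_{W'}N_W .
\end{equation}
In particular $T_{W'W}\le T_{W'}T_W$ on non-negative functions. For a concatenation of several pieces, the noise kernel is bounded by a sum of products. In each product, every piece contributes either its squared norm or its noise kernel, and at least one contributes its noise kernel.

Let $a=1/50$. Choose $R\ge5$ so that $e^{-2u(r)}(1+3r)^{16}\le1/(M\lambda^4)$ for all $r\ge R/\lambda$. With $r'=\lambda^j|\theta'|$, define
\[
\omega(r)=\begin{cases}e^r&r\le R,\\ e^R(R/r)^{2-a}&r\ge R,\end{cases}\qquad
\Omega_j(\theta',\theta)=\lambda^{2j}\omega(r')\,\omega(r).
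\]
For all $r$ we have $\omega(r)\le\lambda^{2-a}\omega(\lambda r)$, and hence $\Omega_j\le\lambda^2\Omega_{j+1}$.

\begin{lemma}\label{lem:noise}
Let $\alpha=\sqrt\varepsilon$. If $\varepsilon$ is small enough, then for all $j$ and all layers $b$ with $\|b(\theta)\|\le1$,
\begin{equation}\label{eq:induction}
N_{S_j}\le\alpha\,\Omega_j,\qquad N_{U_j[b]}\le3\lambda^2\alpha\,\Omega_j .
\end{equation}
Moreover, for $(\delta,q)=(B^{-1/5},1/20)$ and for $(\delta,q)=(B^{-2},3/2)$,
\begin{equation}\label{eq:window}
T_{V_j^\delta}\,\psi_j^q\le(1+\chi^{qj})\,\psi_{j+1}^q ,
\end{equation}
and the same holds for the transposed operator.
\end{lemma}

\begin{proof}
Below, constants and $o(\cdot)$ terms are uniform in the level, and $o(\cdot)$ refers to $\varepsilon\to0$. At level $0$ we have $\Omega_0\ge1$, $N_{S_0}\le(1+\varepsilon)^4-1$ and $N_b\le\varepsilon$. Assume Eq.~(\ref{eq:induction}) up to level $j$.

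\emph{Step 1: Eq.~(\ref{eq:induction}) at any level implies Eq.~(\ref{eq:window}) at that level.} We have $\psi_j\le K\chi^j/r$, and $\int_0^\infty\omega(r)r^{1-q}\,dr<\infty$ because $a<q<2$. Therefore
\[
N_{V_j^\delta}\psi_j^q\le K\alpha\,\chi^{qj}\omega(r).
\]
If $B^j|\theta|<A$, this proves Eq.~(\ref{eq:window}) for small $\alpha$, since $\omega$ is bounded and $\|V_j^\delta\|\le1$. Otherwise, $\omega(r)\le Kr^{-q}$ shows that the right side is at most $K\alpha\psi_{j+1}^q$. In that case Lemma \ref{lem:clean} also gives $\|V_j^\delta\|^2\psi_j^q\le2\delta B^q\psi_{j+1}^q\le\frac12\psi_{j+1}^q$, which again proves Eq.~(\ref{eq:window}). The transposed bound has the same proof, as $\Omega_j$ is symmetric.

\emph{Step 2: the noise of $G_j$.} Take $q=1/20$. We show that
\begin{equation}\label{eq:NG}
N_{G_j}(\theta',\theta)\le o(\alpha)\,\lambda^{2j}(1+r')^{-q}(1+r)^{-q}.
\end{equation}
Let $G^{(0)}=p$ and $G^{(m+1)}=V_mG^{(m)}V_m$, so that $G^{(J)}=G_j$. For $m<J$, write $y=\lambda^m|\theta|$ and $y'=\lambda^m|\theta'|$. We have $\|p\|^2\le2B^{4J/5}+8\lambda^{2j}|\theta|^2$, so Eq.~(\ref{eq:prodV}) gives
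\begin{equation}\label{eq:Gm}
\lambda^{2m}\|G^{(m)}\|^2\le2\lambda^{2m}B^{4J/5}+8\lambda^{2j}y^2\psi_m^{1/3}\le K\lambda^{2j}\chi^{m/3}(1+y)^{5/3}.
\end{equation}
For the second term we used $\psi_m\le K\chi^m/y$. For the first we used $B^J\le\lambda^j$ and the inequality $\lambda^2\chi^{-1/3}B^{4/5}\le B^2$, whose left side is of order $B^{59/30}$.

The circuit $V_m$ depends on neither $j$ nor $\varepsilon$, and its noise kernel is a polynomial in $\varepsilon$ without constant term. Hence $N_{V_m}\le\alpha_m\Omega_m$ with $\alpha_m=\min(3\lambda^2\alpha,K_m\varepsilon)$, where $K_m$ depends only on $m$. By Eq.~(\ref{eq:compose}),
\[
N_{G^{(m+1)}}\le T_{V_m}N_{G^{(m)}}T_{V_m}+\mathcal R_m,\qquad
\mathcal R_m=N_{V_m}\|G^{(m)}\|^2+\|G^{(m)}\|^2N_{V_m}+N_{V_m}\|G^{(m)}\|^2N_{V_m}.
\]
Now $\omega(y)(1+y)^{5/3}\le K(1+y)^{-q}$, and $\omega(y)^2(1+y)^{5/3}$ is integrable over the plane. With Eq.~(\ref{eq:Gm}) and $\psi_{m+1}\ge\chi^m/(1+y)$, this gives
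\[
\mathcal R_m(\theta',\theta)\le K\alpha_m\lambda^{2j}\chi^{m/3}(1+y')^{-q}(1+y)^{-q}
\le K\alpha_m\lambda^{2j}\chi^{m/5}\,\psi_{m+1}^q(\theta')\,\psi_{m+1}^q(\theta).
\]
Also $N_p=\varepsilon\|p(\theta)\|^2\le K\varepsilon\lambda^{2j}$. We iterate the recursion, applying Eq.~(\ref{eq:window}) on both sides. Since $\prod_m(1+\chi^{qm})<\infty$, we find
\[
N_{G_j}(\theta',\theta)\le K\Big(\varepsilon+\sum_{m\ge0}\alpha_m\chi^{m/5}\Big)\lambda^{2j}\,\psi_J^q(\theta')\,\psi_J^q(\theta).
\]
The bracket does not depend on $j$, and it is $o(\alpha)$ by dominated convergence. As $\psi_J\le K/(1+r)$, Eq.~(\ref{eq:NG}) follows.

\emph{Step 3: the small terms at level $j+1$.} Expand $N_{S_{j+1}}$ and $N_{U_{j+1}}$ over their pieces $S_j$, $G_j$ and $U_j$. There are boundedly many terms. Consider one that has at least two noise kernels, or the noise kernel of a $G_j$. By Eqs.~(\ref{eq:induction}) and (\ref{eq:NG}), each of its kernels is at most a coefficient times $\lambda^{2j}f(r')f(r)$, with $f=\omega$ or $f=(1+r)^{-q}$. The product of the coefficients is $o(\alpha)$.

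Two consecutive noise kernels are joined by an integral over the frequency. Its integrand decays exponentially in $r$ if a factor $\|S_j\|^2$ lies between them. If not, since every $G_j$ has a copy of $S_j$ on each side, the integrand is at most a constant times
\[
\omega(r)(1+r)^{-q}\qquad\text{or}\qquad\omega(r)^2(1+r)^{5/3},
\]
where the second bound uses Eq.~(\ref{eq:Ggrowth}). Both are integrable over the plane, because $q>a$ and $2a<1/3$. This is where the cleaning is needed. Each such integral is thus $O(\lambda^{-2j})$. The first and last pieces are copies of $S_j$, so the factors at the two ends are at most $K\omega(r')$ and $K\omega(r)$. All these terms therefore add up to $o(\alpha)\,\Omega_{j+1}$.

\emph{Step 4: the main terms.} Each remaining term has a single noise kernel, from a copy of $S_j$ or $U_j$. Let $\pi(\theta)$ be the product of the squared norms of the pieces on one side of it. If that side is not empty, it contains a copy of $S_j$, and so $\pi\le e^{-2u(r)}(1+3r)^{16}$. Using $\lambda\ge49$ and the choice of $R$, we get
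\[
\frac{\pi\,\omega(r)}{\omega(\lambda r)}\le
\begin{cases}
1&\text{if }\lambda r\le R,\\
1/(M\lambda^2)&\text{if }\lambda r>R\text{ and the side is not empty},\\
\lambda^{2-a}&\text{if }\lambda r>R\text{ and the side is empty}.
\end{cases}
\]
Measure the $M$ main terms of $S_{j+1}$ in units of $\alpha\lambda^{-2}\Omega_{j+1}$. If $\lambda r\le R$ and $\lambda r'\le R$, they add up to at most $M$. Otherwise, one of them is at most $\lambda^{2-a}$ and each of the others is at most $1/M$, so they add up to at most $\lambda^{2-a}+1\le M$. Hence, for small $\varepsilon$,
\[
N_{S_{j+1}}\le\Big(\frac M{M+2}+o(1)\Big)\alpha\,\Omega_{j+1}\le\alpha\,\Omega_{j+1}.
\]
In $U_{j+1}$, each of the $B$ copies of $U_j$ has two non-empty sides and contributes at most $3\alpha\Omega_{j+1}$. Each of the two copies of $S_j$ contributes at most $\alpha\Omega_{j+1}$. Since $\lambda^2=B+1$,
\[
N_{U_{j+1}}\le(3B+2+o(1))\,\alpha\,\Omega_{j+1}\le3\lambda^2\alpha\,\Omega_{j+1}.\qedhere
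\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:circuit}]
Fix $\varepsilon$ as in Lemma \ref{lem:noise}. For $L=1$ take the identity layer. For $L\ge2$, write $Z_m=V_m^\delta$ with $\delta=B^{-2}$, and let $n\ge1$ be the largest integer with $2\sum_{m<n}|Z_m|\le L$. By Eq.~(\ref{eq:lengths}) we have $L\le KB^n$ and $|Z_{m+1}|\le11B|Z_m|$. Since $|Z_0|=1$, a greedy choice gives integers $1\le k_m\le22B+1$ such that
\[
W=Z_0^{k_0}Z_1^{k_1}\cdots Z_{n-1}^{k_{n-1}}\;Z_{n-1}\cdots Z_1Z_0
\]
has length exactly $L$. Each $Z_m(0)$ equals $\diag(1,B^{-2})$, so $W(0)e_1=e_1$.

Starting from $\psi_0=1$, apply Eq.~(\ref{eq:window}) with $q=3/2$ to the right half of $W$, and its transpose to the left half. Repeated factors are allowed because $\psi_{m+1}\le\psi_m$. We obtain
\[
\mathcal E(W)\le\int T_W1\le K\int\psi_n^3\le KB^{-2n}\le K/L^2.\qedhere
\]
\end{proof}

\end{document}
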